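# A Short Proof of the Cummins–Gedeon–Spendlove Theorem for Cross Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cummins, Gedeon, and Spendlove characterized mutual and one-way driving in a deterministic system by homeomorphisms and noninjective surjections between delay reconstructions. We give a short, self-contained proof of their theorem for cross maps, that is, maps that match simultaneous states. Some such restriction is necessary, because for arbitrary maps the converse implications are false. We assume that the invariant set is compact, that no subsystem is determined by a strictly smaller one, and that each reconstruction is one-to-one on its subsystem. One argument covers both manifolds and attractors, and it needs neither generic dynamics nor the original hypothesis on incomparable subsystems. If each variable reconstructs the subsystem formed by itself and its drivers, cross maps recover the transitive closure of the interaction graph, apart from self-loops. We also give a short proof of the known fact that typical observation functions yield one-to-one reconstructions, for injective Lipschitz dynamics with enough delays and few periodic points.

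**Key words.** delay reconstruction, cross map, interaction graph, causality, prevalence

**AMS subject classifications.** 37C20, 37C45, 37M10

## 1. Introduction

Experiments often record many quantities at once without revealing which of them act on which. Granger [5] approached this problem by asking whether one time series improves the forecast of another. For deterministic systems, Sugihara et al. [11] proposed comparing the delay reconstructions of the two series instead. If the reconstructed state of $y$ determines the simultaneous reconstructed state of $x$, this is taken as evidence that $x$ drives $y$. Pecora, Carroll, and Heagy [8] had earlier developed statistical tests for such maps.

The theory behind this method is due to Cummins, Gedeon, and Spendlove [3]. Their main result is Theorem 3.11 of [3], with Theorem 4.6 as its counterpart for attractors. Under genericity and nondegeneracy assumptions, it matches equality of two subsystems with a homeomorphism between their reconstructions, and strict inclusion with a noninjective surjection. Their Theorems 3.13 and 4.8 then recover the transitive closure of the interaction graph. The proofs rest on the embedding theorems of Takens [12] and of Sauer, Yorke, and Casdagli [10]. Later work derives the forward implication from Takens' theorem [2] and examines ways in which the method fails [4, 13]. We know of no other proof of the equivalence.

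The statement needs one correction. As printed, it allows arbitrary maps between reconstructions, and in that form its converse implications are false (section 5). We prove it for maps that match simultaneous states, which are the maps constructed in the proofs of [3] and tested in its section 5.2. With this correction we obtain all four theorems under weaker hypotheses.

The proof turns on one observation: if a subsystem $V$ determines a subsystem $U$, then it also determines $U\cup V$. When no subsystem determines a strictly larger one, this forces $U\subseteq V$. As a result we need no separate hypothesis on incomparable subsystems, no filtration of function spaces, and no manifold structure. Nor do we use the genericity theorem proved in the appendix of [3].

From embedding theory we need only injectivity, and we prove it here. That result belongs to [10]; see also [9, Theorem 14.5] and the account in [1]. We keep the polynomial perturbations and the rank counting of [10]. In place of its volume estimates through singular values, we use Cramer's rule and the dimension count familiar from general position arguments.

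Section 2 contains the definitions and section 3 the proofs. Section 4 checks that the theorems of [3] are covered, and section 5 gives the counterexample for arbitrary maps. The appendix contains two supplements on genericity that the main proof does not use.

## 2. Subsystems and reconstructions

### 2.1. Preliminaries

Consider a system on $\mathbb R^n$ given by a $C^1$ map or by the flow of a $C^1$ vector field. Let $f$ be the map, or the time-$T$ map of the flow. Fix a nonempty compact set $K$ with $f(K)\subseteq K$, such as an invariant manifold or an attractor.

We write $\dim$ for the upper box-counting dimension of a bounded set, with $\dim\emptyset=0$. Three properties follow directly from counting boxes:

- Lipschitz maps do not increase $\dim$.
- $\dim(A\times B)\le\dim A+\dim B$.
- A subset of $\mathbb R^D$ of dimension less than $D$ has Lebesgue measure zero.

### 2.2. Interaction graph and upper sets

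The *interaction graph* has the variables as vertices, with an edge $x\to y$ when the equation for $y$ depends on $x$. Contracting its strongly connected components gives the *component graph*. A set $U$ of variables is an *upper set* if $x\to y$ and $y\in U$ imply $x\in U$. A union of upper sets is an upper set.

Let $\pi_U$ be the projection onto the variables in an upper set $U$, and put $K_U=\pi_U(K)$. These variables obey a closed system of equations, so there is a Lipschitz map $f_U:K_U\to K_U$ with $\pi_U\circ f=f_U\circ\pi_U$ on $K$. We call $(K_U,f_U)$ a *subsystem*. For $p,q\in K$ we write
$$p\sim_U q\quad\text{if}\quad \pi_U(p)=\pi_U(q).$$

**Definition 2.1.** The set $K$ is *resolved* if, for all upper sets $V\subsetneq W$, the projection $K_W\to K_V$ is not injective.

This is the first of the two conditions that define a fully resolved filtration in [3, Definition 3.8].

### 2.3. Reconstructions and cross maps

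An *observation function* of $U$ is a continuous function $\varphi:K_U\to\mathbb R$. Its *delay map* with $N$ terms is
$$\Phi:K\to\mathbb R^N,\qquad \Phi(p)=\big(\varphi(f_U^{\,j}\pi_U p)\big)_{0\le j<N},$$
and $\Phi(K)$ is its *reconstruction*.

**Definition 2.2.** The delay map $\Phi$ is *faithful* for $U$ if
$$\Phi(p)=\Phi(q)\iff p\sim_U q .$$

Equivalently, the induced map on $K_U$ is injective. Adding terms preserves faithfulness.

**Definition 2.3.** Let $R_i=\Phi_i(K)$, $i=1,2$, be two reconstructions. A *cross map* from $R_2$ to $R_1$ is a function $c:R_2\to R_1$ with $c\circ\Phi_2=\Phi_1$.

## 3. Recovery of the driving structure

### 3.1. Observation functions

We first show that faithfulness is typical. The following theorem is to be applied with $(X,g)=(K_U,f_U)$.

**Theorem 3.1** (Sauer, Yorke, and Casdagli [10]). *Let $X$ be a compact subset of a Euclidean space, let $g:X\to X$ be injective and Lipschitz, and let $N\ge1$. For $r<N$ let $P_r$ be the set of points of least period $r$, and put $P_N=X$. Assume that*
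$$\dim P_r<r/2\qquad(1\le r\le N).\tag{1}$$
*Let $E$ be the space of polynomials of degree less than $2N$. Then for every Lipschitz $\varphi:X\to\mathbb R$ and almost every $h\in E$, the map $p\mapsto\big((\varphi+h)(g^jp)\big)_{0\le j<N}$ is injective on $X$.*

The proof uses one lemma.

**Lemma 3.2.** *Let $Z$ be a bounded subset of a Euclidean space. For $z\in Z$, let $L_za=b_z$ be a linear system in the unknown $a\in\mathbb R^D$, with $L_z$ and $b_z$ Lipschitz in $z$. If $\operatorname{rank}L_z>\dim Z$ for all $z\in Z$, then almost every $a$ solves none of these systems.*

*Proof.* Put $\rho=\lfloor\dim Z\rfloor+1$, so that every $L_z$ has a nonzero $\rho\times\rho$ minor. Fix the position of a minor and an integer $B\ge1$, and let $Z'\subseteq Z$ be the set where this minor has modulus at least $1/B$.

Suppose that $a\in[-B,B]^D$ solves the system for some $z\in Z'$. Cramer's rule expresses $\rho$ coordinates of $a$ as a Lipschitz function of $z$ and the other coordinates. All such $a$ therefore lie in a Lipschitz image of $Z'\times[-B,B]^{D-\rho}$. This image has dimension at most $\dim Z+D-\rho<D$, so it is null. There are only countably many choices of the minor and of $B$. ∎

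*Proof of Theorem 3.1.* Let $\delta_x$ be the functional $h\mapsto h(x)$ on $E$. Given at most $2N$ distinct points, a product of at most $2N-1$ affine functions can be made to vanish at all of them except any chosen one. The corresponding functionals are therefore linearly independent.

Two points $p\ne q$ have the same image exactly when $h$ solves
$$(\delta_{g^jp}-\delta_{g^jq})(h)=\varphi(g^jq)-\varphi(g^jp),\qquad 0\le j<N.\tag{2}$$
The coefficients of this system are Lipschitz in $(p,q)$.

Let $O(p)=\{p,gp,\dots,g^{N-1}p\}$, and let $r$ and $r'$ be the sizes of $O(p)$ and $O(q)$. Since $g$ is injective, $p\in P_r$, $q\in P_{r'}$, and the points $p,\dots,g^{r-1}p$ are distinct.

*Case 1: $O(p)$ and $O(q)$ are disjoint.* By symmetry assume $r\ge r'$. Each of the first $r$ rows of (2) involves a functional $\delta_{g^jp}$ absent from the other $r-1$, so the rank is at least $r$. The pair $(p,q)$ lies in $P_r\times P_{r'}$, which has dimension less than $r$.

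*Case 2: $O(p)$ and $O(q)$ meet.* By injectivity and symmetry assume $q=g^sp$ with $0<s<N$. Each row of (2) involves exactly two evaluation functionals, and at least $r$ of these occur altogether. A set of rows spanning the row space must involve all that occur, so the rank is at least $r/2$. The pair $(p,q)$ lies in the graph of $g^s$ over $P_r$, which has dimension less than $r/2$.

Sorting the pairs by case and by $r,r',s$ gives finitely many sets $Z$. Lemma 3.2 applies to each of them. ∎

*Remark.* For each integer $\ell\ge1$, separating all pairs at distance at least $1/\ell$ is an open condition on the observation function, by compactness. Hence the $C^1$ or $C^2$ functions with injective delay map form a $G_\delta$ set. Under the hypotheses of Theorem 3.1, this set is dense, and so residual. It is also prevalent in the sense of [10].

### 3.2. Homeomorphisms and projections

We now come to the main theorem. It needs only the definitions of section 2 and the following lemma.

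**Lemma 3.3.** *Let $K$ be resolved, and let $U,V$ be upper sets. Then $U\subseteq V$ if and only if $p\sim_Vq$ implies $p\sim_Uq$ for all $p,q\in K$.*

*Proof.* The forward direction is clear. Conversely, if $p\sim_Vq$ implies $p\sim_Uq$, then it implies $p\sim_{U\cup V}q$. Thus $K_{U\cup V}\to K_V$ is injective. Since $U\cup V$ is an upper set and $K$ is resolved, $U\cup V=V$. ∎

**Theorem 3.4.** *Let $K$ be resolved. Let $\Phi_1$ and $\Phi_2$ be delay maps, faithful for the upper sets $U$ and $V$ respectively, with reconstructions $R_1$ and $R_2$. A cross map $R_2\to R_1$ exists if and only if $U\subseteq V$, and it is then unique, continuous, and surjective. Moreover:*

*(a) $U=V$ if and only if there is a cross map between $R_1$ and $R_2$ that is a homeomorphism.*

*(b) $U\subsetneq V$ if and only if there is a continuous, surjective, noninjective cross map $R_2\to R_1$.*

*Proof.* A cross map must be given by $c(\Phi_2(p))=\Phi_1(p)$, so it is unique and surjective. This formula defines a function exactly when
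$$\Phi_2(p)=\Phi_2(q)\ \Longrightarrow\ \Phi_1(p)=\Phi_1(q).$$
By faithfulness and Lemma 3.3, this condition is equivalent to $U\subseteq V$.

For closed $F\subseteq R_1$, the set $c^{-1}(F)=\Phi_2(\Phi_1^{-1}(F))$ is compact. Hence $c$ is continuous.

Finally, $c$ is injective exactly when the reverse of the displayed implication holds, that is, when $V\subseteq U$ as well. Its inverse is then a cross map and is therefore continuous. This gives (a) and (b). ∎

### 3.3. Algorithm

The recovery procedure of [3] takes the following form.

**Algorithm 1.**

1. For each variable $x$, form a delay map $\Phi_x$ from an observation function that depends only on $x$. Put $R_x=\Phi_x(K)$.
2. For $x\ne y$, draw an edge $x\to y$ if there is a cross map $R_y\to R_x$.

Let $U_x$ consist of $x$ and all variables with a directed path to $x$. This is the smallest upper set containing $x$.

**Corollary 3.5.** *Suppose that $K$ is resolved and that each $\Phi_x$ is faithful for $U_x$. Then Algorithm 1 returns the transitive closure of the interaction graph without its self-loops. Contracting the strongly connected components of the output gives the transitive closure of the component graph.*

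*Proof.* For $x\neq y$, Theorem 3.4 shows that the edge $x\to y$ is drawn exactly when $U_x\subseteq U_y$. This holds exactly when there is a path from $x$ to $y$. Passing to the transitive closure changes neither the strongly connected components nor reachability between them. ∎

Since these cross maps are automatically continuous and surjective, requiring those properties in step 2 does not change the output.

## 4. Application to manifolds and attractors

We check that the hypotheses of Theorems 3.11, 3.13, 4.6, and 4.8 of [3] imply ours. Each of those theorems assumes, among other things, that $K$ is resolved.

### 4.1. Proper observation functions are faithful

In [3], each upper set $W$ carries a generic or prevalent set $\mathcal G_W$ of observation functions. By definition, their delay maps are injective on $K_W$ for all the numbers of delays allowed there. Theorems 3.13 and 4.8 take the observation function of $x$ from $\mathcal G_{U_x}$, so Corollary 3.5 applies.

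Theorems 3.11 and 4.6 use *proper* observation functions. A function $\varphi$ on $K_V$ is proper if it does not factor through a smaller upper set and $\varphi\circ\pi_V=\gamma\circ\pi_W$ for some $W$ and some $\gamma\in\mathcal G_W$. In that case $p\sim_Vq$ implies that all delayed values of $\gamma\circ\pi_W$ agree at $p$ and $q$, and hence that $p\sim_Wq$. Lemma 3.3 gives $W\subseteq V$, and properness forces $W=V$. Thus $\varphi\in\mathcal G_V$, and Theorem 3.4 applies.

### 4.2. The conditions on periodic points

To obtain the sets $\mathcal G_U$, the authors of [3] take each subsystem to be a diffeomorphism or a flow, so that $f_U$ is injective, and impose conditions on its periodic points. These imply (1) with $N=\lfloor2\dim K_U\rfloor+1$, which never exceeds the number of terms used there.

- *Manifolds.* For maps, the sets $P_r$ with $r<N$ are assumed finite. For flows, closed orbits of period $rT$ are excluded and equilibria are nondegenerate, so these sets are again finite.
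- *Attractors.* For maps, the bounds on $P_r$ with $r<N$ are assumed outright. For flows, the assumptions make $P_1$ finite and $P_2$ empty, and place $P_r$ in finitely many closed orbits for $r\ge3$ (always with $r<N$). In the last case $\dim P_r\le1<r/2$.

Theorem 3.1 therefore supplies a residual and prevalent set of observation functions in both settings. For manifolds this set contains an open dense one, by Proposition A.1.

### 4.3. Distinguished subsets of attractors

Theorems 4.6 and 4.8 of [3] also refer to subsets $S_U\subseteq K_U$, the unions of the smooth or unstable manifolds in $K_U$. They assume that the projections carry these sets onto one another. Thus $S_U=\pi_U(S)$ for a single set $S\subseteq K$.

A cross map sends $\Phi_2(S)$ onto $\Phi_1(S)$, and ours are continuous everywhere. This gives the additional clauses of Theorem 4.6.

In Theorem 4.8 the test is carried out only on the images of $S$, and $S$ itself is assumed to be resolved. Lemma 3.3 and the existence criterion of Theorem 3.4 use neither compactness nor invariance, so they hold with $S$ in place of $K$. The restricted test therefore draws the same edges.

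## 5. Circle example

We show why arbitrary maps cannot replace cross maps. On $\mathbb C^2=\mathbb R^4$ consider
$$\dot z=2iz,\qquad \dot w=iz\bar w .$$
The nonempty upper sets are $U=\{\operatorname{Re}z,\operatorname{Im}z\}$ and the set $V$ of all four variables. The circle $K=\{(w^2,w):|w|=1\}$ is invariant, with $\dot w=iw$ on it.

The projection $K\to K_U$ is a double cover of a circle, and there are no incomparable upper sets. The system is thus fully resolved in the sense of [3]. There are no equilibria in $K$ or $K_U$, and the periods are $2\pi$ and $\pi$, so $T=1$ meets the conditions on periodic points.

With at least two terms, the delay maps of $\operatorname{Re}z$ and $\operatorname{Re}w$ embed $K_U$ and $K$ as ellipses. These are homeomorphic although $U\ne V$. Each also admits a continuous noninjective surjection onto the other, although $V\not\subseteq U$.

For arbitrary maps, then, the converse implications in both (a) and (b) fail, and the algorithm reports that $w$ drives $z$. Genericity cannot repair this, since a faithful reconstruction of a circle is always a topological circle. The cross map, which is the double cover, gives the correct answer.

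## 6. Discussion

Theorem 3.4 compares two equivalence relations on $K$. Faithfulness identifies them with $\sim_U$ and $\sim_V$, and the union $U\cup V$ decides which one refines the other. The assumption that $K$ is resolved cannot be dropped. If $V\subsetneq W$ and $K_W\to K_V$ is injective, then faithful reconstructions of $V$ and $W$ are related by a bijective cross map.

The second condition in [3, Definition 3.8] forbids continuous surjections between incomparable subsystems. For maps matching simultaneous states, Lemma 3.3 shows that it follows from the first. For arbitrary maps it excludes every connected invariant manifold with two incomparable subsystem manifolds, because of space-filling curves. Removing it therefore allows branching graphs, such as the diamond in [3, section 5.5], on connected manifolds.

One assumption remains as it was in [3]. Corollary 3.5 requires a faithful observation function that depends on a single variable. Theorem 3.1 does not provide one, since its perturbations use all the variables of the subsystem, and symmetry can prevent one from existing [4].

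## Appendix A. Supplements on genericity

### A.1. An open dense set of observation functions

Lemma 3.2 also yields the immersion part of Takens' theorem. The treatment of periodic points follows the standard idea in [6, 10, 12].

**Proposition A.1** (Takens [12]). *Let $X$ be a compact smooth $m$-dimensional submanifold of a Euclidean space, let $g$ be a $C^2$ diffeomorphism of $X$, and put $N=2m+1$. Suppose that only finitely many points have least period $r<N$, and that $Dg^r$ has distinct eigenvalues at each of them. Then the functions whose $N$-term delay map is an embedding are open and dense in $C^2(X,\mathbb R)$.*

*Proof.* Embeddings of a compact manifold form a $C^1$-open set. By Theorem 3.1 it remains to show, for $m\ge1$, that the delay map of $\psi=\varphi+h$ is an immersion for almost every $h\in E$. The differentials of $h$ can be prescribed at any $N$ distinct points, using sums of products of one affine function with the squares of $N-1$ others.

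Let $v$ be a unit tangent vector at a point $p$ for which $p,\dots,g^{N-1}p$ are distinct. The equations $D(\psi\circ g^j)_pv=0$, $0\le j<N$, have rank $N$ in $h$ and are Lipschitz in $(p,v)$. Such pairs form a set of dimension at most $2m-1$. By Lemma 3.2, almost every $h$ gives an immersion at all these points.

Now let $p$ have least period $r<N$, and put $A=(Dg^r)_p$. Since the eigenvalues are distinct, there is a covector $\xi$ for which $\xi,\xi A,\dots,\xi A^{m-1}$ form a basis. Put $s=\lceil m/r\rceil$, so that $m\le rs\le N$. Choose $h$ with $D(\psi\circ g^i)_p=\xi A^{is}$ for $0\le i<r$. Then
$$D(\psi\circ g^{i+rl})_p=\xi A^{is+l}\qquad(0\le i<r,\ 0\le l<s),$$
and these covectors include the basis. Some $m\times m$ minor of the derivative at $p$ is therefore a nonzero polynomial in $h$, and so is nonzero almost everywhere. There are only finitely many such $p$. ∎

### A.2. Generic flows with a given component graph

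A separate assertion of [3] (Theorems 3.6 and A.6) is that its conditions on periodic points are generic among the flows on a fixed manifold that are compatible with the projections. Theorem 3.4 does not need this assertion, and for general manifolds it is false.

To see this, identify the unordered pairs of points of $S^2$ with $\mathbb{CP}^2$, embedded in a Euclidean space. Let $K=\{(a,b,\{a,b\}):a,b\in S^2\}$, with the three entries as mutually unconnected components. A compatible flow acts by $(a,b)\mapsto(\alpha^ta,\beta^tb)$. Compatibility with the third entry gives $\{\alpha^ta,\beta^tb\}=\{\alpha^tb,\beta^ta\}$, which forces $\alpha=\beta$. The flow $\alpha$ on $S^2$ has an equilibrium $p$, and at $(p,p)$ every eigenvalue is repeated. So no compatible flow has distinct eigenvalues at all its equilibria, as condition B2 of [3, section 3] requires.

On product manifolds, however, the condition needed for Theorem 3.1 is generic. We use the Kupka–Smale theorem [7] in the following form: a residual set of $C^2$ vector fields on a compact manifold have only hyperbolic equilibria and closed orbits. Such a field has finitely many equilibria and countably many closed orbits. The reduction to fibers over equilibria is taken from [3, Theorem A.2].

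**Proposition A.2.** *Let $K=\prod_CK_C$ be a product of compact smooth manifolds indexed by the vertices of a component graph. Let $\mathcal X$ be the space of $C^2$ vector fields $F$ on $K$ for which each $F_C$ depends only on $C$ and the components upstream of it. Fix $N$. For an open dense set of $(F,T)\in\mathcal X\times(0,\infty)$, every $f_U$ has finitely many points of period at most $N$.*

*Proof.* Consider the condition that, for all $U$ and all $1\le j\le N$, the derivative of $f_U^{\,j}$ at each of its fixed points does not have eigenvalue $1$. By compactness this condition is open and implies finiteness. We show that it is dense.

Order the components with upstream ones first, and add to each $F_C$ in turn a small vector field $G_C$ on $K_C$. Inductively, the subsystem strictly upstream of $C$ has finitely many equilibria $e$, all hyperbolic. (An empty subsystem counts as one equilibrium.) Intersecting finitely many residual sets, choose $G_C$ so that all the frozen fields $F_C(e,\cdot)+G_C$ have only hyperbolic equilibria and closed orbits. Linearizations are block triangular, so the equilibria of every subsystem made of components treated so far are hyperbolic. This continues the induction.

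Given a closed orbit of any subsystem, take the first component $C$ along which it is nonconstant. The components upstream of $C$ rest at an equilibrium, so the $C$-coordinate follows a closed orbit of a frozen field. Every period is thus an integer multiple of one of countably many positive numbers. Perturb $T$ so that it is not a rational multiple of any of them. Then every periodic point of every $f_U$ is a hyperbolic equilibrium. ∎
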